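# The Price of Myopia in the Censored Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who learns about demand from sales can reduce censoring by ordering more than is best for the current period. The myopic policy ignores this option, and it is known to perform well in numerical experiments. We ask how much it can lose: at a given service level, what is the largest possible ratio of its cost to the Bayes-optimal cost? We determine this ratio exactly, over all horizons, for a class of proportional-hazards models that includes non-conjugate priors. The answer depends only on the service level $r$ and a tail index. For Weibull demand with shape at least one, a gamma prior and finite predictive variance, it is $1/\sqrt r$. We also find the exact worst case relative to fully observed demand. At high service levels, the worst-case loss from myopia is of the order of the square of the worst-case loss from censoring. Some control of the tail is necessary: without it, at every service level, the myopic policy can be as costly, relative to the optimum, as never ordering.

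**Keywords:** demand censoring, Bayesian newsvendor, myopic policy, worst-case analysis.

## 1 Introduction

When a product sells out, the retailer learns only that demand exceeded the stock. A larger order therefore buys information, and an optimal policy pays for some of it. The myopic policy pays for none: in each period it orders the critical fractile of the current predictive distribution.

Besbes, Chaneton and Moallemi (2022), henceforth BCM, argue that little is lost in this way. For Weibull demand with a gamma prior, they show that the relative optimality gap vanishes in several limits, each taken with the other parameters fixed. They also compute the gap on a grid of instances. It is small there, except when demand is nearly deterministic, the prior is diffuse and stockouts are frequent.

Limits and grids do not say how large the gap can become. A retailer usually knows the service level much better than the horizon or the amount of noise in demand, and would like a guarantee that depends on neither. We call the best such guarantee the *price of myopia*, and we compute it.

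**Main contributions.** Let $r$ be the service level and let $\alpha>1$ be a tail index. For Weibull demand of shape $\ell$ and a gamma prior of shape $a$, this index is $a\ell$.

1. We find the worst-case ratio $R(r,\alpha)$ of myopic to optimal cost (Theorems 1 and 2). In particular,
$$R(r,2)=1/\sqrt r .$$
The guarantee holds for every horizon. It covers Weibull demand with $\ell\ge1$, Gompertz and linear-hazard demand, and gamma, truncated gamma and lognormal priors, among others.

2. We show that the worst-case ratio of myopic cost to the optimal cost *without censoring* is exactly $1/(1-\lambda)$, where $\lambda=(1-r)^{1-1/\alpha}$ (Theorem 3). As $r\to1$, the worst-case relative loss from censoring is asymptotic to $\lambda$, and that from myopia to $(\alpha-1)\lambda^2/2$. BCM suggested comparing these two losses analytically.

3. We determine the worst case when the Weibull shape is fixed and the tail index is unrestricted (Theorem 4). For exponential demand at $r=0.9$, the ratio is about $3.9$. A large gap thus requires neither nearly deterministic demand nor frequent stockouts.

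The main step is a comparison with a search problem. We prove that the marginal value of ordering more is at most what it would be if all predictive uncertainty concerned a single unknown constant demand.

**Related literature.** Braden and Freimer (1991) introduced the newsvendor distributions, which retain a conjugate prior under censoring. In the gamma-Weibull case, the dynamic program can be reduced by scaling (Azoury, 1985; Lariviere and Porteus, 1999; Bisi et al., 2011). Our main upper bound does not use this reduction. Ding et al. (2002) and Lu et al. (2008) study first-order conditions and show that optimal orders exceed myopic ones. Our Lemma 2 is a formula of this kind for the myopic value function.

The closest works are BCM and Chuang and Kim (2023). The analytical bounds of BCM pass through the uncensored system. Theorem 3 shows that this route cannot give the sharp constant. Their experiments already single out nearly deterministic demand as the difficult regime, and we prove that it is extremal. Chuang and Kim show that the gap can be arbitrarily large, growing with a posterior index of dispersion. That index carries the units of demand, whereas the ratio studied here is scale-free. We know of no earlier sharp multiplicative guarantee for the myopic policy in this problem.

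Another literature measures regret against an informed or hindsight benchmark (Huh and Rusmevichientong, 2009; Besbes and Muharremoglu, 2013; Lugosi et al., 2017; Chen et al., 2025). Kumar and Mouchtaki (2026) give an exact worst-case analysis for offline censored data. These works do not compare with the Bayes-optimal dynamic policy.

Finding a constant demand through sales is known as high-low search (Alpern and Snower, 1988; Reyniers, 1990). It is close to the inspection problem of Barlow et al. (1963), whose equation for the optimal checking interval is the limit of our equation (2) as $\alpha\to\infty$. The tail property in Lemma 1 appears in auction theory as strong regularity (Cole and Roughgarden, 2014).

Section 2 gives the model and Section 3 the price of myopia. Section 4 treats the cost of censoring, Section 5 examines the assumptions, and Section 6 concludes. Proofs are in the Supplement that follows the references.

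## 2 Problem Formulation

Inventory is perishable. In period $t$ the retailer orders $y_t\ge0$, observes the sales $\min(D_t,y_t)$, and incurs the cost $L(y_t,D_t)$, where
$$L(y,D):=(y-D)^++p(D-y)^+,\qquad p:=\frac r{1-r},\qquad r\in(0,1).$$
We write $s:=-\log(1-r)$, so that $e^s=1+p$. Given an unknown $\theta>0$ with prior $\pi$, demands are i.i.d. with the *newsvendor distribution*
$$P(D>z\mid\theta)=e^{-\theta d(z)}.$$
The known function $d$ is an increasing bijection of $[0,\infty)$. It is twice continuously differentiable on $(0,\infty)$, with $d'>0$. In the *gamma-Weibull* case, $d(z)=z^\ell$ and $\pi$ has density proportional to $\theta^{a-1}e^{-S\theta}$.

Let $C(y,\pi):=\mathbb E_\pi L(y,D)$ and $C(\pi):=\min_y C(y,\pi)$. The *myopic policy* orders the minimizer under the current posterior, which is the predictive $r$-quantile. The expected one-period cost of a retailer who knows $\theta$ is
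$$C^i(\pi):=\mathbb E_\pi\Big[\min_y\mathbb E[L(y,D)\mid\theta]\Big].$$

Over $T$ periods, let $V^m_T$ be the expected myopic cost, $V^*_T$ the infimum over non-anticipating policies, and $V^o_T$ the optimal cost when demands are fully observed. Then $TC^i\le V^o_T\le V^*_T\le V^m_T$. Following BCM, the myopic optimality gap, the cost of censoring and the myopic cost of censoring are
$$\mathsf{MOG}:=\frac{V^m_T}{V^*_T}-1,\qquad \mathsf{COC}:=\frac{V^*_T}{V^o_T}-1,\qquad \mathsf{MCC}:=\frac{V^m_T}{V^o_T}-1 .$$

**Assumption 1 (Demand).** *The function $\log d$ is concave, and $d^{1/\ell}$ is convex for some $\ell\ge1$.*

Examples are $z^\ell$, $z^\ell e^{cz}$ and $(e^{cz}-1)^\ell$ with $c>0$. The function $z+cz^2$ qualifies with $\ell=1$.

**Assumption 2 (Prior).** *Under $\pi$, the variable $\log\theta$ has a log-concave density. For some $a>0$, every distribution proportional to $\theta^ne^{-\theta x}\pi(d\theta)$, with $n\in\{0,1,\dots\}$ and $x>0$, has coefficient of variation at most $1/\sqrt a$.*

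These distributions are the possible posteriors, so the assumption is preserved by Bayesian updating. It holds for every density $\theta^{a-1}f(\theta)$ with $f$ log-concave and nonincreasing, in particular for gamma priors of shape $a$. It also holds when $\log\theta$ is normal with variance $v$, with $a=1/(e^v-1)$. Section A verifies these claims.

For $\alpha>1$, let $\mathcal I(\alpha)$ be the set of pairs $(d,\pi)$ that satisfy both assumptions with $a\ell\ge\alpha$. Throughout,
$$\gamma:=1/\alpha,\qquad\kappa:=1-\gamma,\qquad\lambda:=e^{-\kappa s}=(1-r)^{1-1/\alpha}.$$

We describe an order by its *level* $\sigma\ge0$, meaning that its predictive stockout probability is $e^{-\sigma}$. Let $Q(\sigma)$ be the order of level $\sigma$. The myopic order is $Q(s)$, and predictive demand is distributed as $Q(W)$ with $W$ standard exponential.

**Lemma 1 (Tail regularity).** *For $(d,\pi)\in\mathcal I(\alpha)$, the function $\varphi(\sigma):=e^{-\gamma\sigma}Q'(\sigma)$ is nonincreasing on $(0,\infty)$. In particular, $\mathbb E_\pi D<\infty$.*

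A constant $\varphi$ corresponds to a Pareto distribution of index $\alpha$, up to location and scale.

## 3 Worst-Case Analysis of the MOG

### 3.1 The Price of Myopia

Define
$$q(\sigma):=\frac{e^{\gamma\sigma}-1}{\gamma},\qquad R(r,\alpha):=\frac{q(s)}{(1-\lambda)\,q(\tau)},\tag{1}$$
where $\tau>s$ is the unique positive solution of
$$e^\tau-q(\tau)=e^s.\tag{2}$$

**Theorem 1.** *For every $r\in(0,1)$, $\alpha>1$, $(d,\pi)\in\mathcal I(\alpha)$ and $T\ge1$,*
$$V^m_T\le R(r,\alpha)\,V^*_T .$$

**Theorem 2.** *The constant cannot be improved. For gamma-Weibull instances with $a=\alpha/\ell$ and any fixed $T$,*
$$\liminf_{\ell\to\infty}\frac{V^m_T}{V^*_T}\ge(1-\lambda^T)\,R(r,\alpha).$$

The myopic policy does not depend on $T$, and a discounted cost is a mixture of finite-horizon costs. Theorem 1 therefore also holds for every discount factor.

**Proposition 1 (Parametric dependence).** *One has $R(r,2)=1/\sqrt r$. For each $\alpha>1$,*
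$$R(r,\alpha)-1\sim\frac{\alpha-1}{2}\,\lambda^2\quad\text{as }r\to1,\qquad R(r,\alpha)\sim\frac1{\sqrt{2\kappa r}}\quad\text{as }r\to0 .$$

A gamma-Weibull predictive distribution has finite variance exactly when $a\ell>2$. Since $R$ is continuous in $\alpha$, we obtain the following.

**Corollary 1.** *Over all horizons and all gamma-Weibull instances with $\ell\ge1$ and finite predictive variance, the supremum of $V^m_T/V^*_T$ is $1/\sqrt r$.*

The table shows the worst-case MOG, $R(r,\alpha)-1$.

| | $r=0.2$ | $r=0.5$ | $r=0.8$ | $r=0.9$ | $r=0.99$ |
|---|---|---|---|---|---|
| $\alpha=2$ | 124% | 41% | 11.8% | 5.4% | 0.50% |
| $\alpha=3$ | 102% | 32% | 7.9% | 3.2% | 0.17% |
| $\alpha\to\infty$ | 76% | 21% | 3.9% | 1.2% | 0.02% |

At high service levels, the near-optimality observed by BCM thus holds uniformly. At low service levels it does not. They prove that the gap vanishes as $r\to0$ for each fixed instance and horizon, whereas the worst case diverges.

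### 3.2 Main Steps of the Analysis

Let $\pi_\sigma$ be the posterior after a stockout at level $\sigma$, and $\pi^+_\sigma$ the posterior after observing the demand $Q(\sigma)$. If the retailer orders at level $\sigma$ and then acts myopically for $T$ more periods, those periods cost
$$K_T(\sigma):=\int_0^\sigma e^{-u}V^m_T(\pi^+_u)\,du+e^{-\sigma}V^m_T(\pi_\sigma).\tag{3}$$
So $-K_T'$ is the marginal value of exploration.

Let $y_\sigma$ be the myopic order under $\pi_\sigma$, and set
$$\rho(\sigma):=C(y_\sigma,\pi^+_\sigma)-C^i(\pi^+_\sigma).$$
This is the regret of reacting to a stockout when demand was in fact exactly equal to the stock.

**Lemma 2 (Marginal value of exploration).** *For any $d$ and any prior with $\mathbb E_\pi D<\infty$, the function $K_T$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. Almost everywhere,*
$$0\le-K_T'(\sigma)\le\sum_{j=0}^{T-1}e^{-\sigma-js}\rho(\sigma+js).$$

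Suppose for a moment that demand were an unknown constant, distributed as $Q(W)$. After a stockout at level $\sigma$, the myopic order would be $Q(\sigma+s)$, and $\rho(\sigma)$ would equal $Q(\sigma+s)-Q(\sigma)$. The next lemma says that noise can only lower this quantity.

**Lemma 3 (Comparison with constant demand).** *For $(d,\pi)\in\mathcal I(\alpha)$ and $\sigma>0$,*
$$\rho(\sigma)\le Q(\sigma+s)-Q(\sigma).$$

After these two lemmas, the benefit and the cost of exploration are both controlled by $Q$ alone. Lemma 1 then identifies the Pareto distribution as the worst case.

**Lemma 4 (One-period inequality).** *For $(d,\pi)\in\mathcal I(\alpha)$, $T\ge0$ and $\sigma\ge0$,*
$$V^m_{T+1}(\pi)\le R(r,\alpha)\,C(Q(\sigma),\pi)+K_T(\sigma).$$

Theorem 1 follows by summing this inequality along the trajectory of an arbitrary policy.

## 4 Analysis of the Cost of Censoring

Removing censoring for one period gives the same information as an order of infinite level. The same estimates therefore yield a second sharp bound.

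**Theorem 3.** *For $(d,\pi)\in\mathcal I(\alpha)$ and $T\ge1$,*
$$V^m_T\le\frac{V^o_T}{1-\lambda},$$
*and the constant cannot be improved. The inequality also holds for gamma-Weibull instances with $\ell<1$ and $a\ell\ge\alpha$.*

Let a bar denote the supremum over $\mathcal I(\alpha)$ and all horizons.

**Corollary 2.** *One has*
$$\frac1{(1-\lambda)R(r,\alpha)}-1\le\overline{\mathsf{COC}}\le\overline{\mathsf{MCC}}=\frac\lambda{1-\lambda}.$$
*Consequently, as $r\to1$,*
$$\overline{\mathsf{COC}}\sim\lambda,\qquad\overline{\mathsf{MOG}}\sim\frac{\alpha-1}2\,\big(\overline{\mathsf{COC}}\big)^2 .$$

For example, take $\alpha=2$ and $r=0.99$. Censoring can raise the optimal cost by more than 10%, while myopia never adds more than 0.51%.

## 5 The Role of the Assumptions

### 5.1 Heavy Tails

Never ordering costs $Tp\,\mathbb ED$, and the myopic policy costs no more. This gives the trivial bound $V^m_T/V^*_T\le p\,\mathbb ED/C^i$. For Weibull demand, the right side does not depend on the prior. If the tail index may approach one, the trivial bound is the best possible.

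**Theorem 4.** *Fix $r\in(0,1)$ and $\ell>0$. Over gamma-Weibull instances,*
$$\sup_{a>1/\ell,\;T\ge1}\frac{V^m_T}{V^*_T}=\frac{p\,\mathbb ED}{C^i}=\frac r{r-\Gamma(1+1/\ell)^{-1}\int_0^su^{1/\ell}e^{-u}\,du}.$$
*For exponential demand this equals $p/s$, which is unbounded as $r\to1$.*

The instances in the proof have $a\ell$ close to one and long horizons. They lie outside the grid of BCM, which has $T\le100$ and is indexed by a finite coefficient of variation, so that $a\ell>2$.

### 5.2 Other Demand Families

The exact constant relies on proportional hazards. A weaker horizon-free guarantee needs only tail regularity. In the next statement, demands and orders may be real-valued.

**Proposition 2.** *Let demands be integrable and i.i.d. given an arbitrary parameter, with $C^i>0$. Suppose that every predictive distribution met by the myopic policy has a strictly increasing, locally absolutely continuous $Q$ with $e^{-\gamma\sigma}Q'(\sigma)$ nonincreasing. Then, for all $T$,*
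$$V^m_T\le\frac N{(1-\lambda)C^i}\,V^o_T,\qquad N:=\inf_{c\in\mathbb R}\mathbb E\,L(D_1+c,D_2).$$
*In particular, for normal demand with known variance and any log-concave prior on the mean, $V^m_T\le(\sqrt2/r)\,V^*_T$.*

We do not claim that these constants are sharp.

## 6 Concluding Remarks

Within the class studied here, the price of myopia is determined by the service level and the tail index. It is approached when demand is an unknown constant with a Pareto prior. We have not determined the exact constant for a given tail index when the hazard rate is decreasing, or for families without proportional hazards. Theorem 3 and Proposition 2 give upper bounds in such cases. With non-perishable inventory, an order also affects later costs through leftover stock, and a different argument would be needed.

---

# Supplement

Write $\psi:=d^{-1}$. Given $\theta$, the variable $d(D)$ is exponential with rate $\theta$. For $x>0$, let $m(x)$ and $v(x)$ be the mean and variance of $\theta$ under the distribution proportional to $e^{-\theta x}\pi(d\theta)$. Then $m'=-v$.

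Define $x(\sigma)$ by $\mathbb E_\pi e^{-\theta x(\sigma)}=e^{-\sigma}$. Then $x'(\sigma)=1/m(x(\sigma))$ and $Q(\sigma)=\psi(x(\sigma))$. Bayes' rule gives
$$e^{-\sigma}\pi_\sigma(d\theta)=e^{-\theta x(\sigma)}\pi(d\theta),\qquad e^{-\sigma}\pi^+_\sigma(d\theta)=\theta x'(\sigma)e^{-\theta x(\sigma)}\pi(d\theta).$$
In particular,
$$e^{-\sigma}\pi_\sigma=\int_\sigma^\infty e^{-u}\pi^+_u\,du.\tag{4}$$

## A Proofs for Section 2

We use the classical crossing argument of Karlin and Novikoff (1963).

**Lemma A1.** *Let $f$ and $g$ be densities on $(0,\infty)$ with equal means and finite variances. If $\{f\ge g\}$ is an interval, then the variance of $f$ is at most that of $g$.*

*Proof.* Let $u_1\le u_2$ be the endpoints of the interval. If $u_2<\infty$, integrate the inequality $(\theta-u_1)(\theta-u_2)(g-f)\ge0$. If $u_2=\infty$, the nonnegative function $(\theta-u_1)(f-g)$ has integral zero, so $f=g$ almost everywhere. □

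**The examples following Assumption 2.** Let the prior density be $\theta^{a-1}f(\theta)$, with $f$ log-concave and nonincreasing. The density $e^{au}f(e^u)$ of $\log\theta$ is then log-concave. Every posterior density is $\theta^{a-1}$ times a log-concave function. Lemma A1, applied with the gamma density of shape $a$ and the same mean, bounds its coefficient of variation by $1/\sqrt a$.

Now let $\log\theta$ be normal with variance $v$. Under any posterior, reweighted by any power $\theta^z$, the density of $\log\theta$ has the form $e^{-U}$ with $U''\ge1/v$. Such a density has variance at most $v$ (Brascamp and Lieb, 1976). Hence, under the posterior, $z\mapsto\log\mathbb E\theta^z$ has second derivative at most $v$. It follows that $\mathbb E\theta^2\le e^v(\mathbb E\theta)^2$.

**Proof of Lemma 1.** Compare the distribution proportional to $e^{-\theta x}\pi(d\theta)$ with the gamma distribution of shape $xm(x)$ and rate $x$. Their means agree. The ratio of their densities is a log-concave function of $\log\theta$, so its superlevel sets are intervals. Lemma A1 gives
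$$v(x)\le m(x)/x,\qquad\text{so that } xm(x)\text{ is nondecreasing}.\tag{A.1}$$

Set $\eta(x):=1+x\psi''(x)/\psi'(x)$. Differentiating $x\psi'(x)=(d/d')(\psi(x))$ shows that $\eta(x)$ is the value of $1-dd''/(d')^2$ at $\psi(x)$. Assumption 1 therefore says that $0\le\eta\le1/\ell\le1$. In particular,
$$\psi'(x)\text{ is nonincreasing and }x\psi'(x)\text{ is nondecreasing}.\tag{A.2}$$

At $x=x(\sigma)$ we have $Q'(\sigma)=\psi'(x)/m(x)$. By (A.1) and Assumption 2,
$$(\log Q')'(\sigma)=\frac{v(x)}{m(x)^2}-\frac{1-\eta(x)}{xm(x)}\le\eta(x)\frac{v(x)}{m(x)^2}\le\frac1{a\ell}\le\gamma .$$
Finally, $\mathbb E_\pi D=\int_0^\infty e^{-\sigma}Q'(\sigma)\,d\sigma\le Q(1)+\varphi(1)/\kappa<\infty$. □

## B Proofs for Section 3

### B.1 The Marginal Value of Exploration

**Proof of Lemma 2.** Let $C_t(\pi):=V^m_t(\pi)-V^m_{t-1}(\pi)$ be the expected myopic cost in period $t$. The myopic order in that period does at least as well as repeating the first order, and no better than the informed order. Thus
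$$C^i(\pi)\le C_t(\pi)\le C(\pi)\le p\,\mathbb E_\pi D.\tag{B.1}$$
Together with (4), this shows that all integrals below are finite.

We use the memoryless property of $d(D)$, as in Lemma E3 of BCM. Starting from $\pi_\sigma$, the order of level $u$ is $\psi(x(\sigma+u)-x(\sigma))$. A stockout at this order leads to $\pi_{\sigma+u}$, and an observed demand of this size leads to $\pi^+_{\sigma+u}$. In particular,
$$y_\sigma=\psi\big(x(\sigma+s)-x(\sigma)\big),\tag{B.2}$$
and
$$e^{-\sigma}V^m_T(\pi_\sigma)=e^{-\sigma}C(\pi_\sigma)+\int_\sigma^{\sigma+s}e^{-u}V^m_{T-1}(\pi^+_u)\,du+e^{-\sigma-s}V^m_{T-1}(\pi_{\sigma+s}).$$
Substituting in (3) gives
$$K_T(\sigma)=\int_0^\sigma e^{-u}C_T(\pi^+_u)\,du+e^{-\sigma}C(\pi_\sigma)+K_{T-1}(\sigma+s),\qquad K_0=0.\tag{B.3}$$

For $0\le\sigma<\omega$, identity (4) and the optimality of $y_\sigma$ and $y_\omega$ give
$$\int_\sigma^\omega e^{-u}C(y_\sigma,\pi^+_u)\,du\le e^{-\sigma}C(\pi_\sigma)-e^{-\omega}C(\pi_\omega)\le\int_\sigma^\omega e^{-u}C(y_\omega,\pi^+_u)\,du .$$
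The order $y_\sigma$ is continuous in $\sigma$. By dominated convergence, $C(y,\pi^+_u)$ is jointly continuous for $u>0$. Hence $e^{-\sigma}C(\pi_\sigma)$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with
$$\frac{\partial}{\partial\sigma}\big[e^{-\sigma}C(\pi_\sigma)\big]=-e^{-\sigma}C(y_\sigma,\pi^+_\sigma).\tag{B.4}$$

The regularity of $K_T$ now follows from (B.3) by induction. Writing $\sigma_j:=\sigma+js$, we obtain, almost everywhere,
$$-K_T'(\sigma)=\sum_{j=0}^{T-1}e^{-\sigma_j}\Big[C(y_{\sigma_j},\pi^+_{\sigma_j})-C_{T-j}(\pi^+_{\sigma_j})\Big].$$
By (B.1), the $j$th bracket lies between $0$ and $\rho(\sigma_j)$. □

**Proof of Lemma 3.** Put $x:=x(\sigma)$ and $\xi:=x(\sigma+s)-x$, so that $y_\sigma=\psi(\xi)$ by (B.2). Expectations in this proof are under $\pi_\sigma$. The measure $\pi^+_\sigma$ has density $\theta/m(x)$ with respect to $\pi_\sigma$.

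Given $\theta$, the expected cost has derivative $1-e^{s-\theta u}$ at the order $\psi(u)$. The regret of ordering $\psi(\xi)$ is therefore the oriented integral $\int_{s/\theta}^\xi(1-e^{s-\theta u})\psi'(u)\,du$. It follows that
$$m(x)\rho(\sigma)=\int_0^\infty A(u)\psi'(u)\,du,\qquad A(u):=\begin{cases}\mathbb E\big[\theta(1-e^{s-\theta u})^+\big],&u\le\xi,\\[2pt] \mathbb E\big[\theta(e^{s-\theta u}-1)^+\big],&u>\xi.\end{cases}$$

Let $B(u):=\big(m(x)-m(x+u)\big)\mathbb I_{\{u\le\xi\}}$, which is nonnegative. We claim that
$$\int_0^bA(u)\,du\le\int_0^bB(u)\,du\qquad\text{for all }b\in(0,\infty].\tag{B.5}$$

For $b\le\xi$, let $s_b:=-\log\mathbb Ee^{-\theta b}=\int_0^bm(x+u)\,du$. Then $s_b\le s_\xi=s$, and
$$\mathbb E\Big[\theta\int_{s_b/\theta}^b(1-e^{s_b-\theta u})\,du\Big]=\mathbb E\big[\theta b-s_b+e^{s_b-\theta b}-1\big]=bm(x)-s_b=\int_0^bB(u)\,du.\tag{B.6}$$
At $b=\xi$, the left side is $\int_0^\infty A(u)\,du$. This proves (B.5) for all $b\ge\xi$.

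For $b<\xi$ and every $\theta$,
$$\int_0^b(1-e^{s-\theta u})^+du\le\int_0^b(1-e^{s_b-\theta u})^+du\le\int_{s_b/\theta}^b(1-e^{s_b-\theta u})\,du .$$
The second step is an equality if $s_b/\theta\le b$. Otherwise its left side is zero and its right side is nonnegative. Multiplying by $\theta$, taking expectations and using (B.6) completes the proof of (B.5).

Since $\psi'$ is nonnegative and nonincreasing, it is a positive mixture of indicators of intervals $(0,b)$. Hence (B.5) gives $\int A\psi'\le\int B\psi'$. By (A.1), $m(x+u)\ge m(x)\,x/(x+u)$. Using this and then (A.2),
$$\rho(\sigma)\le\int_0^\xi\frac{u\,\psi'(u)}{x+u}\,du\le\int_0^\xi\psi'(x+u)\,du=Q(\sigma+s)-Q(\sigma).\qquad\square$$

### B.2 The Upper Bound

Write $R:=R(r,\alpha)$. The one-period cost of an order of level $\sigma$ is
$$c(\sigma):=C(Q(\sigma),\pi)=\int_0^\sigma(e^u-1)e^{-\kappa u}\varphi(u)\,du+p\int_\sigma^\infty e^{-\kappa u}\varphi(u)\,du,\tag{B.7}$$
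so that $c'(\sigma)=(e^\sigma-e^s)e^{-\kappa\sigma}\varphi(\sigma)$. Let $c_0$ be the same expression with $\varphi\equiv1$. Integration gives
$$c_0(\sigma)=q(\sigma)+\frac{e^{s-\kappa\sigma}-1}\kappa .$$

The function $e^\sigma-q(\sigma)$ increases strictly from $1$ to $\infty$, so (2) has a unique solution, and it exceeds $s$. By (2), $e^{s-\kappa\tau}-1=q(\tau)(\gamma-e^{-\kappa\tau})$. Therefore
$$c_0(s)=\frac{q(s)}\kappa,\qquad c_0(\tau)=\frac{q(\tau)}\kappa\,(1-e^{-\kappa\tau}).\tag{B.8}$$
Since $e^\tau-e^u=q(\tau)-(e^u-e^s)$, we also have
$$\int_s^\tau e^{-\kappa u}(e^\tau-e^u)\,du=\frac{q(\tau)}\kappa(\lambda-e^{-\kappa\tau})-c_0(\tau)+c_0(s)=\Big(1-\frac1R\Big)c_0(s).\tag{B.9}$$

**Proof of Lemma 4.** We have $V^m_{T+1}(\pi)=c(s)+K_T(s)$. Also, $s$ minimizes $c$, and $R>1$ by (B.9). Since $K_T$ is nonincreasing, the claim holds for $\sigma\le s$. Assume $\sigma>s$.

Let $J$ satisfy $P(J=j)=(1-\lambda)\lambda^j$ for $j\ge0$. Let $U$ and $U_0$ be independent of $J$, with densities on $[0,s]$ proportional to $e^{\gamma z}$ and $e^{-\kappa z}$ respectively. Define
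$$b(u):=\mathbb E\,\varphi(u+sJ+U),\qquad\Phi:=\mathbb E\,\varphi(s+sJ+U_0).$$
Lemmas 2 and 3 give, almost everywhere,
$$-K_T'(u)\le e^{-\kappa u}\sum_{j\ge0}\lambda^j\int_0^se^{\gamma z}\varphi(u+js+z)\,dz=\frac{q(s)}{1-\lambda}\,e^{-\kappa u}\,b(u).\tag{B.10}$$

The function $\varphi$ is nonincreasing, and $U$ is stochastically larger than $U_0$. Hence
$$0\le b(u)\le\min\{\varphi(u),\Phi\}\qquad\text{for }u\ge s.\tag{B.11}$$
The variable $sJ+U_0$ is exponential with rate $\kappa$. So $\Phi$ is the average of $\varphi$ over $(s,\infty)$ with weight $e^{-\kappa u}$. Moreover, $\varphi\ge\Phi$ on $(0,s]$. By (B.7),
$$c(s)\ge\Phi\,c_0(s).\tag{B.12}$$

By (1) and (2), $q(s)/(1-\lambda)=R(e^\tau-e^s)$. Combining (B.9)–(B.12),
$$\begin{aligned}
K_T(s)-K_T(\sigma)-R\big(c(\sigma)-c(s)\big)&\le R\int_s^\sigma e^{-\kappa u}\big[(e^\tau-e^s)b(u)-(e^u-e^s)\varphi(u)\big]\,du\\
&\le R\int_s^\sigma e^{-\kappa u}(e^\tau-e^u)\,b(u)\,du\\
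&\le R\,\Phi\int_s^\tau e^{-\kappa u}(e^\tau-e^u)\,du\\
&=(R-1)\,\Phi\,c_0(s)\le(R-1)\,c(s).
\end{aligned}$$
Rearranging gives $c(s)+K_T(s)\le Rc(\sigma)+K_T(\sigma)$. □

**Proof of Theorem 1.** Fix any policy, and let $\nu_t$ be its posterior at the start of period $t$. Each pair $(d,\nu_t)$ belongs to $\mathcal I(\alpha)$. Apply Lemma 4 to $\nu_t$ at the level of the order $y_t$, and take expectations:
$$\mathbb E\,V^m_{T-t+1}(\nu_t)\le R\,\mathbb E\,L(y_t,D_t)+\mathbb E\,V^m_{T-t}(\nu_{t+1}).$$
The value terms are finite by (B.1). Summing over $t=1,\dots,T$ gives $V^m_T(\pi)\le R\sum_t\mathbb EL(y_t,D_t)$. Take the infimum over policies. □

### B.3 Sharpness and Parametric Dependence

For a gamma-Weibull instance with $a\ell=\alpha$,
$$Q(\sigma)=S^{1/\ell}e^{\gamma\sigma}(1-e^{-\sigma/a})^{1/\ell}.$$
All costs are proportional to $S^{1/\ell}$, so we may take $S=1$. A stockout at level $\sigma$ has probability $e^{-\sigma}$. It leaves $a$ unchanged and multiplies $S^{1/\ell}$ by $e^{\gamma\sigma}$.

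Consider ordering at level $\sigma$ under the current posterior until the first uncensored observation. Within a horizon of $T$ periods, the expected cost up to and including that observation is
$$c(\sigma)\sum_{j=0}^{T-1}e^{-\kappa\sigma j}.\tag{B.13}$$

**Proof of Theorem 2.** Let $\ell\to\infty$ with $a=\alpha/\ell$. For $\sigma>0$ we have $Q(\sigma)\le e^{\gamma\sigma}$ and $Q(\sigma)\to e^{\gamma\sigma}$. By dominated convergence,
$$c(\sigma)=\mathbb E\,L(Q(\sigma),Q(W))\to\mathbb E\,L(e^{\gamma\sigma},e^{\gamma W})=\gamma c_0(\sigma).$$
Hence (B.13) gives
$$\liminf_{\ell\to\infty}V^m_T\ge\gamma c_0(s)\,\frac{1-\lambda^T}{1-\lambda}.\tag{B.14}$$

Now consider the policy that orders at level $\tau$ until a demand is observed, and then orders that demand in every later period. Its expected cost after the observation is at most
$$\sum_{n<t\le T}\mathbb EL(D_n,D_t)\le T^2(1+p)\,\mathbb E|D_1-D_2|.$$
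With $W_1,W_2$ independent standard exponentials,
$$\mathbb E|D_1-D_2|=\frac{\Gamma((\alpha-1)/\ell)}{\Gamma(\alpha/\ell)}\;\mathbb E\big|W_1^{1/\ell}-W_2^{1/\ell}\big|\to0,\tag{B.15}$$
because the first factor tends to $\alpha/(\alpha-1)$ and the second to zero. By (B.13) and (B.8),
$$\limsup_{\ell\to\infty}V^*_T\le\frac{\gamma c_0(\tau)}{1-e^{-\kappa\tau}}=\frac{\gamma q(\tau)}\kappa .$$
Dividing (B.14) by this bound proves the theorem. □

**Proof of Proposition 1.** For $\alpha=2$, equation (2) reads $(e^{\tau/2}-1)^2=p$, so $q(\tau)=2\sqrt p$. Also $q(s)/(1-\lambda)=2e^{s/2}=2\sqrt{1+p}$. Thus $R=\sqrt{(1+p)/p}=1/\sqrt r$.

As $r\to0$, we have $\tau\to0$ and $p=e^\tau-1-q(\tau)\sim\kappa\tau^2/2$. Since $q(s)/(1-\lambda)\to1/\kappa$, it follows that $R\sim1/(\kappa\tau)\sim(2\kappa r)^{-1/2}$.

As $r\to1$, put $\delta:=\tau-s$. Then $1-e^{-\delta}=q(\tau)e^{-\tau}\to0$, so $\delta\sim\lambda/\gamma$. The left side of (B.9) is asymptotic to $e^{\gamma s}\delta^2/2$, and $c_0(s)\sim e^{\gamma s}/(\gamma\kappa)$. Hence $1-1/R\sim\kappa\lambda^2/(2\gamma)=(\alpha-1)\lambda^2/2$. □

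## C Proofs for Section 4

**Proof of Theorem 3.** By (B.1) and (4), $e^{-\sigma}V^m_T(\pi_\sigma)\to0$ as $\sigma\to\infty$. Thus $K_T(\infty)=\mathbb E\,V^m_T(\pi^+_W)$. We first show that
$$K_T(s)-K_T(\infty)\le\frac\lambda{1-\lambda}\,C(\pi).\tag{C.1}$$

For $(d,\pi)\in\mathcal I(\alpha)$, (B.10) and (B.11) bound the left side by $\Phi q(s)\lambda/(\kappa(1-\lambda))$. Then (B.8) and (B.12) give (C.1).

For a gamma-Weibull instance with any $\ell>0$ and $a\ell\ge\alpha$, (B.4) and scaling give
$$\int_\sigma^\infty e^{-u}\rho(u)\,du\le e^{-\sigma}C(\pi_\sigma)=e^{-\sigma+\sigma/(a\ell)}C(\pi)\le e^{-\kappa\sigma}C(\pi).$$
By Lemma 2, the left side of (C.1) is then at most $\sum_{j\ge1}\lambda^jC(\pi)$, which again gives (C.1).

Both classes of instances are closed under updating. Suppose the theorem holds for horizon $T$, as it does for $T=0$. Then
$$V^m_{T+1}(\pi)=C(\pi)+K_T(s)\le\frac{C(\pi)}{1-\lambda}+\mathbb E\,V^m_T(\pi^+_W)\le\frac{C(\pi)+\mathbb E\,V^o_T(\pi^+_W)}{1-\lambda}=\frac{V^o_{T+1}(\pi)}{1-\lambda}.$$

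For sharpness, take the instances of Theorem 2. With full observations, one may order myopically in the first period and order $D_1$ afterwards. By (B.15), $\limsup_\ell V^o_T\le\gamma c_0(s)$. Combine this with (B.14) and let $T\to\infty$. □

**Proof of Corollary 2.** Theorem 1 gives $V^m_T/(RV^o_T)\le V^*_T/V^o_T\le V^m_T/V^o_T$. Take suprema and apply Theorem 3. The asymptotic statements follow from $\overline{\mathsf{MOG}}=R-1$ and Proposition 1. □

## D Proofs for Section 5

**Proof of Theorem 4.** Put $\beta:=1/\ell$. Given $\theta$, demand is $(W/\theta)^\beta$, and the informed cost is $\mathbb E[D\,\mathbb I_{\{W>s\}}\mid\theta]/(1-r)-\mathbb E[D\mid\theta]$. Hence
$$k_\infty:=\frac{C^i}{\mathbb ED}=\frac1{1-r}\Big(r-\frac1{\Gamma(1+\beta)}\int_0^su^\beta e^{-u}\,du\Big).$$
This proves the second equality. The upper bound $p/k_\infty$ was shown in Section 5.1. It remains to approach it.

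The predictive mean is $\mu(a,S)=S^\beta\Gamma(1+\beta)\Gamma(a-\beta)/\Gamma(a)$. The ratio $k(a):=C(\pi)/\mu(a,S)$ does not depend on $S$ and is at most $p$. It tends to $k_\infty$ as $a\to\infty$, because with $S=a$ one has $\theta^{-\beta}\to1$ in $L^1$.

Take $S=1$ and $\alpha=a\ell$, and let $a\downarrow\beta$. Then $\kappa\to0$, and $\mu:=\mu(a,1)$ is asymptotic to a constant multiple of $1/\kappa$. Set
$$\omega:=\log\mu,\qquad T:=\big\lceil1/(\kappa\sqrt\omega)\big\rceil .$$
Then $T\to\infty$, $\kappa T\to0$, $\kappa\omega\to0$ and $\kappa\omega T\to\infty$.

*The myopic policy.* Since $Q(s)\le e^s$, we have $c(s)\ge p(\mu-e^s)$. By (B.13),
$$\frac{V^m_T}{\mu T}\ge p\Big(1-\frac{e^s}\mu\Big)e^{-\kappa sT}\to p .$$

*An exploring policy.* Order at level $\omega$ until the first uncensored observation, and act myopically afterwards. Since $Q(\omega)\le e^\omega=\mu$, we have $c(\omega)\le(1+p)\mu$. By (B.13), the first phase costs at most $(1+p)\mu/(1-e^{-\kappa\omega})=o(\mu T)$.

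For the second phase, let $\tilde P$ have density $\theta^{-\beta}/\mathbb E\theta^{-\beta}$ with respect to $P$. Let $(a_t,S_t)$ be the hyperparameters at the start of period $t$. Restricted to the history before that period, the density is $\mu(a_t,S_t)/\mu$. So the expected cost of the second phase is $\mu\,\tilde{\mathbb E}\sum_tk(a_t)$, where the sum runs over the periods of that phase.

Under $\tilde P$, a myopic order is censored with conditional probability $e^{-s(1-\beta/a_t)}$. In the second phase $a_t>1+\beta$. The shape therefore increases in each period with probability at least $1-e^{-s/(1+\beta)}$, whatever the initial $a$. Since $k$ is bounded and tends to $k_\infty$, the $n$th period of the phase contributes at most $k_\infty+\epsilon_n$ to the expected sum, where $0\le\epsilon_n\to0$ and $\epsilon_n$ does not depend on $a$.

Thus $V^*_T\le\mu T(k_\infty+o(1))$, and $\liminf V^m_T/V^*_T\ge p/k_\infty$. □

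**Proof of Proposition 2.** Let $C_t$ be the expected myopic cost in period $t$. Condition on the history before that period, and let $Q$ describe the predictive distribution. Put $w(u):=e^{-u}Q'(u)$, so that $w(u+s)\le\lambda w(u)$.

Let $Y:=D_t$ if demand is uncensored, and $Y:=Q(2s)$ otherwise. Then $Y$ is known at the end of period $t$. The conditional expectation of $L(Y,D_t)$ is
$$\int_s^{2s}(e^{u-s}-1)w(u)\,du+p\int_{2s}^\infty w(u)\,du\le\lambda\Big[\int_0^s(e^u-1)w(u)\,du+p\int_s^\infty w(u)\,du\Big].$$
The bracket is the conditional myopic cost, so $\mathbb EL(Y,D_t)\le\lambda C_t$.

Since $L(y,D)$ is a subadditive function of $y-D$, every constant $c$ satisfies
$$L(Y+c,D_{t+1})\le L(Y,D_t)+L(D_t+c,D_{t+1}).$$
The myopic order in period $t+1$ does at least as well as $Y+c$. Hence $C_{t+1}\le\lambda C_t+N$, and summing gives $(1-\lambda)V^m_T\le C_1+(T-1)N$. The first claim follows because $V^o_T\ge C_1+(T-1)C^i$ and $N\ge C^i$.

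In the normal case, censored and uncensored likelihoods are both log-concave in the mean. Every posterior, and hence every predictive density, is therefore log-concave. The predictive hazard rate is then nondecreasing, so $Q'$ is nonincreasing and the hypothesis holds for every $\alpha>1$. Letting $\alpha\to\infty$ replaces $1-\lambda$ by $r$. Finally, $D_2-D_1$ is normal with twice the demand variance, so $N=\sqrt2\,C^i$. □
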